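\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\renewcommand{\paragraph}[1]{\par\vspace{0.2cm}\noindent\textbf{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\x}{\vect{x}}
\newcommand{\y}{\vect{y}}
\newcommand{\Y}{\vect{Y}}
\newcommand{\h}{\vect{h}}
\newcommand{\q}{\vect{q}}
\newcommand{\one}{\vect{1}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\tests}{\mathcal{A}}
\newcommand{\fam}{\mathcal{L}}
\newcommand{\util}{\mathsf{u}}
\newcommand{\heavy}{\ell^A_{\mathrm{heavy}}}
\newcommand{\light}{\ell^A_{\mathrm{light}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\resultbox}[2]{\begin{tcolorbox}[colback=gray!20,colframe=gray!20,arc=0pt,outer arc=0pt,left=0pt,right=0pt,top=0pt,bottom=0pt,boxsep=5pt]\textbf{Theorem~#1} (restated informally). {\em #2}\end{tcolorbox}}

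\title{Bounded Support Strategies of Blotto Games:\\ One Dynamic Program Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\em Colonel Blotto} game, two players split their troops among weighted battlefields, and each battlefield goes to the side that sends more. Behnezhad, Blum, Derakhshan, Hajiaghayi, Papadimitriou and Seddighin (EC 2019) studied a player who may randomize over only a constant number of allocations. They gave polynomial time approximation schemes for the discrete and the continuous game under two objectives: reaching a target utility with a given probability, and maximizing the guaranteed expected utility. In the first objective only the target is approximated. In the discrete game the troops are counted in unary.

We give a short, self-contained proof of all four results under the same conventions. The two objectives are special cases of one problem. An averaging argument reduces the continuous version of this problem to discrete instances with polynomially many troops. The discrete version is solved by one dynamic program, which searches for a strategy together with a dual certificate, in the manner of a recent equilibrium algorithm of Bichler and Ghosh. The proof treats all constant support sizes alike, and it drops the conditions on the ratio of the two armies that appear in two of the original theorems.
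\end{abstract}

\section{Introduction}
Borel \cite{borel} proposed the Colonel Blotto game in 1921, and it remains a standard model of a contest that is fought on many fronts with a single budget. A player in this game may care about her expected utility. She may instead, like a candidate who needs a majority of electoral votes, care only about reaching a target. The second goal leads to {\em $(u,p)$-maximin} strategies \cite{elections}, which reach utility $u$ with probability $p$ or more, whatever the opponent does.

When the support is unrestricted, the expected utility can be optimized exactly in the discrete game \cite{duels,faster}, and equilibria of the continuous game can be approximated efficiently \cite{bgcont}. A bound on the support destroys the convexity of the problem. Nevertheless, Behnezhad \textit{et al.}~\cite{beyond} proved that for every constant bound $c$, both objectives admit a polynomial time approximation scheme (PTAS), in the continuous game as well as in the discrete game with unary troops. This is the theorem that we prove again.

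The original proof treats the two variants by different methods. In the continuous game, it enumerates approximate guesses of how the $c$ allocations compare on each battlefield, and runs the ellipsoid method for each guess. In the discrete game, it replaces the opponent by a greedy one, analyzes the greedy procedure by exchange arguments, and guesses a ``signature'' of its last iteration. Both lines of argument are developed for $c=1$, then for $c=2$, then for larger $c$, and both are modified once more for the expected utility. None of these steps is needed here.

The closest work to ours in technique is that of Bichler and Ghosh \cite[Section~3.2]{bgdisc}, who compute approximate Nash equilibria of discrete Blotto games. They build the allocations one battlefield at a time, and bound all deviations by a table for the heavy battlefields together with guessed dual prices for the light ones. Our dynamic program has the same design. Their analysis concerns expected utility in the discrete game, with an error proportional to the {\em total} weight. The theorem of \cite{beyond} requires an error proportional to the target, which can be far smaller, and it also covers the $(u,p)$ objective and continuous troops. Related ideas appear in knapsack interdiction, where Chen, Wu and Zhang \cite{cwz} reduce the follower to a few choices on the large items, and Weninger \cite{weninger} enumerates the follower's dual multipliers.

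What we add is a common formulation of the two objectives, a certificate that handles this formulation with relative error, and a reduction from the continuous game to the discrete one. The separate hardness result of \cite{beyond}, for utilities given by circuits, is not considered here.

\section{Preliminaries}
We write $[k]=\{1,\dots,k\}$. Inequalities between vectors are coordinatewise, $\one$ is the all-ones vector in $\mathbb{R}^c$, and $\one_L$ is the indicator vector of $L\subseteq[c]$.

\paragraph{The game.} There are $k$ battlefields with positive integer weights $w_1,\dots,w_k$. Players 1 and 2 have integer budgets of $n\ge1$ and $m\ge0$ troops. A pure strategy is a non-negative vector of length $k$ whose sum is within the player's budget. Its entries are integers in the {\em discrete} game and reals in the {\em continuous} game. As in \cite{beyond}, ties go to player 2, so the utility of player 1 is $\util(\x,\y)=\sum_{i:\,x_i>y_i}w_i$.

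We call any $\y\in\mathbb{R}^k_{\ge0}$ a {\em response} and its entries {\em bids}. Its {\em cost} is $|\y|=\sum_iy_i$, and it is {\em affordable} if $|\y|\le m$. For an integer $x$ we have $x>y$ exactly when $x>\lfloor y\rfloor$. This gives the following observation, which lets us allow real bids in both variants.

\begin{observation}\label{obs:floor}
Against integer strategies of player 1, rounding all bids down changes no outcome. Hence real bids with a real budget $M$ achieve the same outcomes as integer bids with budget $\lfloor M\rfloor$.
\end{observation}

\paragraph{The objectives.} A {\em plan} is a list $X=(\x^1,\dots,\x^c)$ of pure strategies of player 1, not necessarily distinct. Its $i$th {\em column} is $(x^1_i,\dots,x^c_i)$. A {\em $c$-strategy} is a plan together with a probability vector $\q\in\mathbb{R}^c$. Its {\em guaranteed expected utility} is the minimum of $\sum_jq_j\util(\x^j,\y)$ over affordable $\y$. It is {\em $(u,p)$-maximin} if $\Pr_{j\sim\q}[\util(\x^j,\y)\ge u]\ge p$ for every affordable $\y$. By averaging, both guarantees extend to mixed strategies of player 2. We express the two objectives through a single notion.

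\begin{definition}[Tests and value]
A {\em test} is a $c\times c$ matrix $A$ of non-negative integers. Given a plan $X$, the {\em loss} of a bid $b$ on battlefield $i$, and the loss of a response $\y$, are the vectors
\[
\ell^A_i(b)=w_i\,A\,\one_{\{j:\,x^j_i>b\}},\qquad
\ell^A(\y)=\sum_{i\in[k]}\ell^A_i(y_i)=A\,\big(\util(\x^1,\y),\dots,\util(\x^c,\y)\big)^{\top}.
\]
For a finite non-empty set $\tests$ of tests, the {\em value} of $X$ is the minimum of $\|\ell^A(\y)\|_\infty$ over all $A\in\tests$ and all affordable $\y$.
\end{definition}

Thus a plan has value more than $v$ exactly when no test and no affordable response satisfy $\ell^A(\y)\le v\one$.

\paragraph{Running time.} The support size $c$, the rational accuracy $\epsilon\in(0,1)$ and the set $\tests$ are constants. In the continuous game, {\em polynomial time} means polynomial in the binary length of the input. In the discrete game it means polynomial in this length and in $n$. The discrete algorithms of \cite{beyond} also enumerate troop counts, and so need the same convention.

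\section{Our Results \& Techniques}
We prove the following two theorems.

\resultbox{\ref{thm:threshold}}{For constant $c$ and $\epsilon$, if a $(u,p)$-maximin $c$-strategy exists, then a $((1-\epsilon)u,p)$-maximin $c$-strategy can be found in polynomial time, both in the continuous game and in the discrete game with unary troops.}

\resultbox{\ref{thm:expected}}{In the same settings, a $c$-strategy with at least $1-\epsilon$ times the best guaranteed expected utility of any $c$-strategy can be found in polynomial time.}

These contain Theorems 5.12, 6.24, 7.8 and 7.12 of \cite{beyond}. The first of those four assumes $n\ge(1+\epsilon)m/\lfloor(1-p)c+1\rfloor$ and the last assumes $n\ge(1+\epsilon)m/c$; we need neither condition. Both of our theorems follow from the next one. Diagonal tests give the $(u,p)$ objective, and a test with a single non-zero row gives the expected utility.

\begin{theorem}\label{thm:core}
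Fix $c$, $\epsilon$ and $\tests$. For either variant of the game there is a polynomial time algorithm that, given an instance and a rational $u>0$, either fails or returns a plan of value at least $(1-\epsilon)u$. It does not fail if some plan has value at least $u$.
\end{theorem}

We keep the division into heavy and light battlefields from \cite{beyond}. The only property of light battlefields that we use is that player 2 gains little if he may randomize on them and is charged his expected cost and expected loss (Lemma~\ref{lem:round}). We apply this once for each variant.

\paragraph{Continuous Colonel Blotto.} We may give up utility but not troops, so we cannot just round a plan to a fine grid. Instead, we sort the battlefields into constantly many classes, and spread the troops of each class in proportion to weight. Any response to the new plan can be imitated by a random response to the old one, so the value hardly drops. The new plan is a feasible point of a linear program in constant dimension with small integer coefficients. An optimal vertex has a small common denominator, and is therefore a discrete plan after scaling. This program appears only in the analysis of the PTAS.

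\paragraph{Discrete Colonel Blotto.} Player 2 has constantly many choices for his total loss on the heavy battlefields. For each choice, LP duality replaces the limit on his remaining loss by a vector of prices. Once the prices are guessed, all that matters about a partial plan is the number of troops it has used and a table of constant size. Where Bichler and Ghosh put one price on the opponent's troops, we put a price on each coordinate of his loss. This accommodates an opponent who must hold down several strategies at once, and it keeps his budget exact.

\subsection{Paper Outline}
Section~\ref{sec:prob} derives the result on $(u,p)$-maximin strategies from Theorem~\ref{thm:core}. The proof of Theorem~\ref{thm:core} takes up the next three sections: Section~\ref{sec:heavy} prepares the weights, Section~\ref{sec:cont} discretizes the continuous game, and Section~\ref{sec:disc} gives the dynamic program. Section~\ref{sec:exp} treats the expected utility. The only outside tools are LP duality, the standard description of the vertices of a polytope, and Cramer's rule.

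\section{Choosing the Probabilities}\label{sec:prob}
To choose the probabilities, it is enough to know which sets of strategies can never miss the target all together. These are the {\em non-losing sets} of \cite{beyond}, and the small linear program below is essentially the one in their Section~4.

\begin{theorem}\label{thm:threshold}
Fix $c$ and $\epsilon$. For either variant of the game there is a polynomial time algorithm that, given an instance and a rational $u>0$, returns a $c$-strategy that is $((1-\epsilon)u,p)$-maximin for every $p$ for which a $(u,p)$-maximin $c$-strategy exists.
\end{theorem}
\begin{proof}
For each of the constantly many non-empty families $\fam$ of subsets of $[c]$, we do two things. First, we choose a probability vector $\q$ and a number $p_\fam\in[0,1]$ that maximize $p_\fam$ subject to
\begin{equation}\label{eq:prob}
\sum_{j\in L}q_j\le1-p_\fam\qquad\text{for every }L\subseteq[c]\text{ with }L\notin\fam.
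\end{equation}
Second, we run Theorem~\ref{thm:core} with the tests $\operatorname{diag}(\one_L)$, $L\in\fam$. For these tests, a value of at least $t>0$ means that against any affordable response, every $L\in\fam$ has a member that earns at least $t$. Among the successful runs we take one with the largest $p_\fam$, and return its plan with its vector $\q$. If all runs fail, we return any pure strategy.

Suppose that the run for $\fam$ succeeds. Against any affordable response, the set of strategies that earn less than $(1-\epsilon)u$ is not in $\fam$. By \eqref{eq:prob}, the resulting $c$-strategy is $((1-\epsilon)u,p_\fam)$-maximin.

Now let $(X^*,\q^*)$ be $(u,p)$-maximin. We may assume $p>0$. The family $\fam=\{L:\sum_{j\in L}q^*_j>1-p\}$ contains $[c]$, and $\q^*$ shows that $p_\fam\ge p$. No affordable response holds all strategies of $X^*$ in a set $L\in\fam$ below $u$. So $X^*$ has value at least $u$, and the run for $\fam$ succeeds.
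\end{proof}

\section{Heavy and Light Battlefields}\label{sec:heavy}
We now start the proof of Theorem~\ref{thm:core}. Let $\alpha\ge1$ be an integer constant that bounds every row sum of every test in $\tests$, and let $N=\lceil4c\alpha/\epsilon\rceil$. Multiply the weights and the target by a common factor so that
\[
u=kN^2,\qquad\text{and set}\qquad\Delta=c\alpha kN=\frac{c\alpha}{N}\,u\le\frac u4.
\]

\paragraph{Rounding the weights.} First lower every weight that exceeds $u$ to $u$. Call a battlefield {\em heavy} if its weight is more than $kN$, and {\em light} otherwise. Then round each heavy weight up to a multiple of $k$, and each light weight up to an integer. All weights are now integers in $[1,u]$, the light ones are at most $kN$, and the heavy ones take fewer than $N^2$ distinct values.

\begin{observation}\label{obs:weights}
A plan of value at least $u$ under the old weights has value at least $u$ under the new ones. A plan of value at least $u-2\Delta$ under the new weights has value at least $(1-\epsilon)u$ under the old ones.
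\end{observation}
\begin{proof}
Each coordinate of $\ell^A(\y)$ is a sum $\sum_ia_iw_i$, where the integers $a_i\in[0,\alpha]$ do not depend on the weights. Lowering weights to $u$ either does not affect this sum or leaves a term that is at least $u$, and rounding up cannot decrease the sum. This proves the first claim.

For the second, an old weight $w_i$ becomes at most $(1+1/N)w_i+1$. So if the new sum is at least $u-2\Delta$, then the old sum is at least
\[
\frac{u-2\Delta-\alpha k}{1+1/N}\ \ge\ u-2\Delta-\alpha k-\frac uN\ \ge\ \Big(1-\frac{4c\alpha}{N}\Big)u\ \ge\ (1-\epsilon)u.\qedhere
\]
\end{proof}

We use the new weights from here to the end of Section~\ref{sec:disc}. Write $\ell^A=\heavy+\light$ for the split of the loss between the two kinds of battlefields. The next lemma is the familiar vertex argument behind the Shapley--Folkman lemma \cite{starr} and the rounding of knapsack relaxations \cite{fc}.

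\begin{lemma}\label{lem:round}
Fix a plan, a test $A\in\tests$, a number $v$ and a vector $\h\in\mathbb{R}^c$. Let $\Y$ be a random response with finitely many outcomes such that
\[
\heavy(\Y)\le\h\ \text{ in every outcome},\qquad\text{and}\qquad\E\,\light(\Y)\le v\one-\h.
\]
Then some response $\y$ has $|\y|\le\E|\Y|$ and $\ell^A(\y)\le(v+\Delta)\one$. If $\Y$ has integer bids, then so does $\y$.
\end{lemma}
\begin{proof}
On the heavy battlefields, copy the outcome of $\Y$ that is cheapest there. For the light ones, take a variable $\xi_{i,b}\ge0$ for each light $i$ and each possible value $b$ of $Y_i$, and minimize $\sum_{i,b}b\,\xi_{i,b}$ subject to
\[
\sum_b\xi_{i,b}=1\ \text{ for each light }i,\qquad\sum_{i,b}\xi_{i,b}\,\ell^A_i(b)=\E\,\light(\Y).
\]
The marginals of $\Y$ are feasible, so the optimum is at most the expected cost of $\Y$ on the light battlefields. An optimal vertex has no more positive variables than there are equations, that is, one for each light battlefield and $c$ more. Every light battlefield has a positive variable, so at most $c$ of them have several. Let $y_i$ be the smallest $b$ with $\xi_{i,b}>0$. This does not raise the cost. It changes the loss on at most $c$ battlefields, and on each of them by at most $\alpha kN$ per coordinate.
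\end{proof}

\section{Continuous Colonel Blotto}\label{sec:cont}
In this section we show that player 1 loses little by cutting her army into polynomially many equal units. Let $d=c\cdot c!\,N^2+1$ and $Q_{\max}=d!\,(ku)^d$. Since $d$ is constant and $u=kN^2$, the number $Q_{\max}$ is polynomial in $k$.

\begin{theorem}\label{thm:grid}
Let the weights be rounded as in Section~\ref{sec:heavy}, and let $v\ge0$. If some plan $X$ has value more than $v+\Delta$, then for some $Q\in[Q_{\max}]$ there is a plan of value more than $v$ whose entries are multiples of $n/Q$.
\end{theorem}

\paragraph{Orders and patterns.} For each battlefield $i$, fix an order of $[c]$ in which the entries of the $i$th column of $X$ are non-decreasing. A plan {\em complies} if each of its columns is non-decreasing in the corresponding order. For such a plan, let $x_i[r]$ be the $r$th entry of column $i$ in that order, and let $x_i[0]=0$.

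A {\em pattern} is a vector $\vect r\in\{0,\dots,c\}^k$. It stands for the bids $x_i[r_i]$. Its {\em nominal loss} on battlefield $i$ under a test $A$ is $w_iA\one_S$, where $S$ consists of the last $c-r_i$ indices in the order of $i$. The pattern is {\em critical} if, for some $A\in\tests$, its nominal losses sum to at most $v\one$. This depends on the orders, but not otherwise on the plan. Critical patterns play the part of the critical tuples of \cite{beyond}.

\begin{observation}\label{obs:pattern}
A complying plan has value more than $v$ if and only if $\sum_ix_i[r_i]>m$ for every critical pattern $\vect r$.
\end{observation}
\begin{proof}
The bid $x_i[r_i]$ stops the first $r_i$ strategies in the order of $i$, so its loss is at most the nominal loss. Hence an affordable critical pattern shows that the value is at most $v$. Conversely, let $\y$ be affordable with $\ell^A(\y)\le v\one$, and put $r_i=|\{j:x^j_i\le y_i\}|$. Then $x_i[r_i]\le y_i$, and the nominal loss on $i$ equals $\ell^A_i(y_i)$.
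\end{proof}

\paragraph{Averaging.} Put two battlefields in the same {\em class} if they have the same order and are either both light, or both heavy with equal weight. There are at most $c!\,N^2$ classes. Let $w(C)$ be the total weight of a class $C$, and define $\bar X$ by
\begin{equation}\label{eq:avg}
\bar x^j_i=w_i\,z^j_C\quad\text{for }i\in C,\qquad\text{where}\quad z^j_C=\frac1{w(C)}\sum_{s\in C}x^j_s.
\end{equation}
Each strategy spends as much on each class as it did in $X$, so $\bar X$ is a plan. It complies because the battlefields of a class share their order.

\begin{lemma}\label{lem:avg}
The plan $\bar X$ has value more than $v$.
\end{lemma}
\begin{proof}
Otherwise, by Observation~\ref{obs:pattern}, there are a pattern $\vect r$ with $\sum_i\bar x_i[r_i]\le m$ and a test $A$ under which its nominal losses $\vect g_1,\dots,\vect g_k$ sum to at most $v\one$. We turn $\vect r$ into a random response to $X$.

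Define a random map $\pi$ from each class $C$ to itself. On a heavy class, $\pi$ is a uniformly random permutation. On a light class, each $\pi(i)$ is drawn from $C$ in proportion to weight. In both cases $\Pr[\pi(i)=s]=w_s/w(C)$ for all $i,s\in C$. Let $Y_i=x_i[r_{\pi(i)}]$. Then
\[
\E|\Y|=\sum_C\sum_{s\in C}\frac{w_s}{w(C)}\sum_{i\in C}x_i[r_s]=\sum_{s\in[k]}\bar x_s[r_s]\le m.
\]
Since $i$ and $\pi(i)$ have the same order, the loss of $Y_i$ against $X$ is at most $(w_i/w_{\pi(i)})\,\vect g_{\pi(i)}$. Over a heavy class $C$, these bounds sum to $\sum_{s\in C}\vect g_s$ in every outcome. Over a light class $C$, their expected sum is
\[
\sum_{i\in C}\sum_{s\in C}\frac{w_s}{w(C)}\cdot\frac{w_i}{w_s}\,\vect g_s=\sum_{s\in C}\vect g_s.
\]
So Lemma~\ref{lem:round} applies with $\h=\sum_{s\text{ heavy}}\vect g_s$. It gives an affordable response to $X$ with loss at most $(v+\Delta)\one$, which contradicts the choice of $X$.
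\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
We now regard the numbers $z^j_C$ as variables. Write $z_C[r]$ for the $r$th of $z^1_C,\dots,z^c_C$ in the order of $C$, with $z_C[0]=0$, and consider the linear program
\begin{equation}\label{lp:grid}
\begin{array}{lll}
\text{maximize}&\mu&\\[2pt]
\text{subject to}&0\le z_C[1]\le\dots\le z_C[c]&\text{for every class }C,\\[2pt]
&\sum_Cw(C)\,z^j_C\le n&\text{for every }j\in[c],\\[2pt]
&0\le\mu\le\sum_C\sum_{i\in C}w_i\,z_C[r_i]\quad&\text{for every critical pattern }\vect r.
\end{array}
\end{equation}
The pattern $(c,\dots,c)$ is critical, so the feasible region is bounded. By Lemma~\ref{lem:avg} and Observation~\ref{obs:pattern}, the values in \eqref{eq:avg} are feasible with some $\mu>m$. An optimal vertex therefore has $\mu>m$. By Observation~\ref{obs:pattern} again, the plan with entries $w_iz^j_C$ at this vertex has value more than $v$.

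The vertex is the solution of a non-singular square system of at most $d$ tight constraints. The coefficients are integers of absolute value at most $\sum_iw_i\le ku$, and each right-hand side is $0$ or $n$. Let $Q$ be the absolute value of the determinant. Then $1\le Q\le Q_{\max}$, and by Cramer's rule every $z^j_C$ is a multiple of $n/Q$. The weights are integers, so every $w_iz^j_C$ is such a multiple too.
\end{proof}

\section{Discrete Colonel Blotto}\label{sec:disc}
It remains to find good integer plans.

\begin{theorem}\label{thm:dp}
Let the weights be rounded as in Section~\ref{sec:heavy}, and let $v$ be an integer with $0\le v<u$. There is an algorithm, with running time polynomial in $n$, $k$ and the binary length of $m$, that either fails or returns an integer plan of value more than $v$. It does not fail if some integer plan has value more than $v+\Delta$.
\end{theorem}

\subsection{Certifying a Plan}
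Let $H$ be the set of vectors in $[0,v]^c$ whose coordinates are multiples of $k$. These are the losses that player 2 might accept on the heavy battlefields. We have $|H|\le N^{2c}$, however many battlefields are heavy. Let $\Lambda$ be the set of vectors in $[0,n]^c$ whose coordinates are multiples of $1/(cu)$. For an integer plan, a test $A$, a vector $\h\in H$ and {\em prices} $\lam\in\mathbb{R}^c_{\ge0}$, define
\begin{equation}\label{eq:T}
T(A,\h,\lam)=\min\Big\{|\y|+\lam\cdot\light(\y)\ :\ \y\in\{0,\dots,n\}^k,\ \heavy(\y)\le\h\Big\}.
\end{equation}
The response $(n,\dots,n)$ has zero loss, so this minimum exists and lies in $[0,kn]$.

\begin{definition}[Certificates]
A {\em certificate} for an integer plan is a choice of $\lam_{A,\h}\in\Lambda$ for every $A\in\tests$ and $\h\in H$ such that
\begin{equation}\label{eq:cert}
T(A,\h,\lam_{A,\h})-\lam_{A,\h}\cdot(v\one-\h)>m.
\end{equation}
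\end{definition}

\begin{lemma}\label{lem:cert}
An integer plan with a certificate has value more than $v$. An integer plan of value more than $v+\Delta$ has a certificate.
\end{lemma}
\begin{proof}
Suppose that $\y$ is affordable and $\ell^A(\y)\le v\one$. After rounding the bids down and truncating them at $n$, we may assume $\y\in\{0,\dots,n\}^k$. Then $\h=\heavy(\y)$ lies in $H$, and $\light(\y)\le v\one-\h$. Hence $T(A,\h,\lam)\le m+\lam\cdot(v\one-\h)$ for all prices $\lam$, and there is no certificate.

Now suppose that the value is more than $v+\Delta$, and fix $A$ and $\h$. Over all distributions of a random response $\Y$ on the finite set of responses allowed in \eqref{eq:T}, minimize $\E|\Y|$ subject to $\E\,\light(\Y)\le v\one-\h$. This is a linear program, and the response $(n,\dots,n)$ shows that it is feasible. By Lemma~\ref{lem:round}, its optimum is at least the cost of an integer response with loss at most $(v+\Delta)\one$. Such a response is not affordable, so the optimum is at least $m+1$. LP duality gives prices $\lam\ge0$ with
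\begin{equation}\label{eq:dual}
T(A,\h,\lam)-\lam\cdot(v\one-\h)\ge m+1.
\end{equation}

We move $\lam$ into $\Lambda$ in two steps. First lower every price above $n$ to $n$. Losses are integers, so a light bid with positive loss in a lowered coordinate is still charged at least $n$, and the bid $n$ is no worse. Thus, at the new prices, some minimizer in \eqref{eq:T} has no light loss in any lowered coordinate. It follows that $T$ is unchanged, and \eqref{eq:dual} still holds because $v\one-\h\ge0$. Next round every price up to a multiple of $1/(cu)$. This does not decrease $T$, and it raises $\lam\cdot(v\one-\h)$ by at most $v/u<1$. So \eqref{eq:cert} holds.
\end{proof}

\subsection{The Dynamic Program}
\begin{proof}[Proof of Theorem~\ref{thm:dp}]
By Lemma~\ref{lem:cert}, it suffices to find an integer plan with a certificate whenever there is one. We try all $|\Lambda|^{|\tests||H|}$ choices of the prices $\lam_{A,\h}$. Fix one choice, and number the battlefields so that the heavy ones come first.

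Given the first $t$ columns of a plan, let $T_t(A,\h)$ be the minimum \eqref{eq:T} for battlefields $1,\dots,t$ alone, at the prices $\lam_{A,\h}$. The {\em state} of these columns consists of the table $T_t$ and the numbers of troops that the $c$ strategies have used so far.

\paragraph{Updating the state.} We have $T_0=0$. With $b$ ranging over $\{0,\dots,n\}$,
\[
T_t(A,\h)=\begin{cases}
\displaystyle\min_{b\,:\,\ell^A_t(b)\le\h}\Big(b+T_{t-1}\big(A,\h-\ell^A_t(b)\big)\Big)&\text{if $t$ is heavy,}\\[14pt]
\displaystyle T_{t-1}(A,\h)+\min_b\Big(b+\lam_{A,\h}\cdot\ell^A_t(b)\Big)&\text{if $t$ is light.}
\end{cases}
\]
In the first line, $\h-\ell^A_t(b)\in H$ because $k$ divides $w_t$, and the prices play no role because no light battlefield has appeared yet. So the new state is determined by the old state and column $t$.

For $t=1,\dots,k$, we extend every reachable state by each of the $(n+1)^c$ possible columns, discard the result if a strategy has used more than $n$ troops, and keep one partial plan for each state reached. Condition \eqref{eq:cert} depends only on the final table $T_k$. We return a plan whose table satisfies it for all $A$ and $\h$, and fail if no choice of prices yields one.

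\paragraph{Running time.} Every table entry is a multiple of $1/(cu)$ in $[0,kn]$, so each step has at most $(n+1)^c(cukn+1)^{|\tests||H|}$ states. Also $|\Lambda|=(cun+1)^c$. Since $u=kN^2$ and $|\tests||H|$ is bounded by a constant, the numbers of states and of price choices are polynomial in $n$ and $k$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Round the weights as in Section~\ref{sec:heavy}, and set $v=u-2\Delta-1$. This is an integer with $0\le v<u$. In the discrete game, run the algorithm of Theorem~\ref{thm:dp}. In the continuous game, run it with budgets $Q$ and $\lfloor Qm/n\rfloor$ for each $Q\in[Q_{\max}]$, and return the plan of any successful run multiplied by $n/Q$. By Observation~\ref{obs:floor}, an integer plan has the same value with these budgets as its multiple by $n/Q$ has with budgets $n$ and $m$. As $Q_{\max}$ is polynomial in $k$, the continuous algorithm is polynomial in the binary length of the input.

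Values are integers, so a returned plan has value at least $v+1=u-2\Delta$. By Observation~\ref{obs:weights}, its value under the old weights is at least $(1-\epsilon)u$.

Finally, suppose that some plan has value at least $u$ under the old weights. Under the new weights its value is at least $u>v+2\Delta$. In the discrete game, the run succeeds by Theorem~\ref{thm:dp}. In the continuous game, Theorem~\ref{thm:grid} with $v+\Delta$ in place of $v$ gives a plan of value more than $v+\Delta$ whose entries are multiples of $n/Q$, for some $Q\in[Q_{\max}]$. The run for this $Q$ succeeds.
\end{proof}

\section{Extension to Expected Utility}\label{sec:exp}
Utilities are non-negative, so probabilities with a constant denominator are accurate enough. The expected utility is then a single test.

\begin{theorem}\label{thm:expected}
Fix $c$ and $\epsilon$. For either variant of the game there is a polynomial time algorithm that returns a $c$-strategy whose guaranteed expected utility is at least $1-\epsilon$ times that of every $c$-strategy.
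\end{theorem}
\begin{proof}
Let $\delta=\epsilon/3$ and $M=\lceil c/\delta\rceil$. For each $\vect a\in\mathbb{Z}^c_{\ge0}$ with sum $M$, consider the test whose first row is $\vect a$ and whose other rows are zero. The value of a plan $X$ under this one test is an integer in $[0,M\sum_iw_i]$, and it equals $M$ times the guaranteed expected utility of $(X,\vect a/M)$. We run Theorem~\ref{thm:core} with accuracy $\delta$ for each such test and each target $u\in\{1,1+\delta,(1+\delta)^2,\dots\}$ up to $M\sum_iw_i$. This is a polynomial number of runs. We return $(X,\vect a/M)$ from a successful run with the largest target, or any pure strategy if all runs fail.

Let $(X^*,\q^*)$ have guaranteed expected utility $g$. We may assume $g>0$. The numbers $\lceil(M-c)q^*_j\rceil$ sum to at most $M$, so one of our vectors satisfies $\vect a\ge(M-c)\q^*\ge(1-\delta)M\q^*$. Under its test, $X^*$ has a value $V\ge(1-\delta)Mg>0$, and hence $V\ge1$. Some target lies in $[V/(1+\delta),V]$, and the corresponding run succeeds. The output therefore guarantees an expected utility of at least
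\[
\frac{(1-\delta)V}{(1+\delta)M}\ \ge\ (1-\delta)^3g\ \ge\ (1-\epsilon)g.\qedhere
\]
\end{proof}

\end{document}
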